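# The learning time of the one-dimensional Kohonen algorithm after self-organization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the one-dimensional Kohonen algorithm needs to converge after self-organization, when the number $n$ of units is large. Fix a nontrivial neighborhood function of finite range, with magnification exponent $\alpha$. If $\alpha>1/2$, as for all step neighborhoods, then $O(n^3\log^2n)$ stimuli bring the map within any fixed accuracy of its limiting profile. The bound and the learning rate are the same for all log-concave distributions and all ordered initial states with tail probabilities at least $e^{-n^2}$. For each of these distributions, no sequence of learning rates beats the order $n^3$ from the worst initial state. If $\alpha\le1/2$ and the rates are small, the worst-case time is $n^{1+1/\alpha+o(1)}$. The equilibrium itself is approached to arbitrary precision in polynomial time, again uniformly in the distribution. The proofs combine a pathwise comparison under convex changes of variable with an exponential supermartingale.

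## 1 Introduction

The study of Kohonen's algorithm [12] in dimension one has two parts: the weights first become ordered, and then they converge. Cottrell and Fort [4] treated both for uniform stimuli. Bouton and Pagès [3], Fort and Pagès [10] and Sadeghi [15] enlarged the class of distributions and neighborhoods. Benaïm, Fort and Pagès [1] then proved that, for log-concave stimuli on $[0,1]$ and under mild nondegeneracy assumptions, the ordered algorithm converges *a.s.* to a unique equilibrium.

Their proof uses the Poincaré–Hopf Theorem and Hirsch's theory of cooperative systems, and gives no bound on the number of stimuli required. Such a bound is not easy to obtain. There is no energy function in general, and units lying in a tail of the distribution are almost never selected. Moreover, the drift which shapes a large map is smaller by a factor $n$ than the forces acting between neighboring units.

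We show that log-concavity alone yields a bound, and we identify its exponent. For the usual neighborhoods the time is cubic in $n$, whatever the distribution. For weak neighborhoods it can be longer, because the units must be drawn out of the tails one by one. For small steps, the worst-case exponent is

$$\max\left(3,\ 1+\frac1\alpha\right),$$

where $\alpha$ is the exponent in Ritter's magnification law.

Section 2 contains the definitions and the statements. Section 3 reduces the problem to distributions with an exponential tail, and Section 4 controls the noise. The upper bound is proved in Section 5 and the lower bounds in Section 6. Section 7 deals with arbitrary precision.

## 2 Definition and results

### 2.1 Definition of the algorithm

The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. Their distribution $\mu$ has a log-concave density $f$ and distribution function $F$. The interior $J$ of its support may be unbounded.

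Throughout, the neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even and nonincreasing on $\mathbb N$, with $\sigma(0)=1$ and $\sigma(w)>0=\sigma(w+1)$ for some $w\ge1$. We set $a_k:=\sigma(k)-\sigma(k+1)$ for $0\le k\le w$. The *step neighborhood* is $\sigma=\mathbf 1_{[-w,w]}$.

A vector $x$ is *ordered* if $x_1\le\dots\le x_n$. Put $x_i=-\infty$ for $i\le0$, $x_i=+\infty$ for $i>n$, and $m_l:=(x_l+x_{l+1})/2$. One iteration has two phases.

(i) COMPETITIVE PHASE: the winner $k(x,\omega)$ is the index $k$ such that $m_{k-1}<\omega\le m_k$.

(ii) COOPERATIVE PHASE: $X^{t+1}=U^{\varepsilon_{t+1}}(X^t,\omega^{t+1})$, where

$$U_i^\varepsilon(x,\omega):=x_i+\varepsilon\,\sigma\big(k(x,\omega)-i\big)(\omega-x_i).$$

Ties are resolved as in [1], and ordered vectors remain ordered [1, Proposition 4]. The steps $\varepsilon_t\in(0,1]$ are deterministic, and

$$\tau_t:=\varepsilon_1+\dots+\varepsilon_t,\qquad\bar\varepsilon:=\sup_t\varepsilon_t.$$

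### 2.2 Previous results and notations

CONVERGENCE. The theorems of [1, 3, 4, 10, 15] concern a fixed $n$ and $t\to\infty$. The speed was studied by simulation and by approximate methods in [9, 14]; see also the survey [5]. Without neighbors, rates are known for Lloyd's deterministic iteration [8, 11], with constants depending on the density. The convergence theorem of [6] for online $k$-means gives no rate. We know of no earlier bound for the Kohonen algorithm which is polynomial in $n$ and uniform in $\mu$.

THE MEAN FUNCTION. Unit $i$ is within distance $k$ of the winner when $\omega$ lies in the *window* $(x_i-\ell_{ik},x_i+r_{ik}]$, where

$$\ell_{ik}:=x_i-m_{i-k-1},\qquad r_{ik}:=m_{i+k}-x_i.$$

The mean function, denoted $-h$ in [1], is therefore

$$V_i(x)=\sum_ka_k\int_{-\ell_{ik}}^{r_{ik}}\xi f(x_i+\xi)\,d\xi.\tag1$$

An *equilibrium* is an ordered zero of $V$ in $J^n$. Adding a scalar to a vector means adding it to each component.

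MAGNIFICATION. Set

$$A:=\sum_ka_k(k+\tfrac12)\big((k+\tfrac12)^2+\tfrac14\big),\qquad\alpha:=\frac2{3A}\sum_ka_k(k+\tfrac12)^3\in(\tfrac13,\tfrac23).$$

By a continuum expansion, Ritter [13] and Dersch and Tavan [7] found that the weights of a large map have density proportional to $f^\alpha$. Step neighborhoods have $\alpha\ge3/5$. For $w=1$, one has $\alpha>1/2$ iff $\sigma(1)>1/10$. We measure the distance to this profile by

$$\Delta(x):=\max_i\Big|G(x_i)-\frac in\Big|,\qquad G(y):=\int_{-\infty}^yf^\alpha\Big/\int f^\alpha.$$

LOG-CONCAVITY. The function $I:=f\circ F^{-1}$ is concave on $(0,1)$ (see [2]). The algorithm commutes with affine maps, so we may assume that the median is $0$ and that $f(0)=1$. Then

$$2\min(u,1-u)\le I(u)\le2,\qquad-\frac1{1-u}\le\frac{I'}I(u)\le\frac1u.\tag2$$

Also $G=\Xi\circ F$, where $\Xi'$ is proportional to $I^{\alpha-1}$. Hence, with absolute constants,

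$$c\le\Xi'(u)\le C\min(u,1-u)^{-2/3}.\tag3$$

An ordered vector is *admissible* if $e^{-n^2}\le F(x_i)\le1-e^{-n^2}$ for every $i$. Its components may coincide.

### 2.3 The main results

**Theorem 1** *Let $\delta,\eta\in(0,1)$. There are $c,C>0$, depending only on $\sigma,\delta,\eta$, with the following property. Set*

$$T_n:=Cn^3\ \text{ if }\alpha>\tfrac12,\qquad T_n:=n^{1+1/\alpha+\eta}\ \text{ if }\alpha\le\tfrac12.$$

*Assume that $n\ge C$, $\mu$ is log-concave, $X^0$ is admissible and $\bar\varepsilon\le c/\log^2n$. Then, with probability at least $1-C/n^2$,*

$$\Delta(X^t)\le\delta\qquad\text{and}\qquad n^{-3}\le F(X_i^t)\le1-n^{-3},\quad1\le i\le n,$$

*for all $t$ such that $T_n\le\tau_t\le n^5/\bar\varepsilon$. For the step neighborhood one may take $T_n=C_\delta(n/w)^3$, where $C_\delta$ depends only on $\delta$.*

Thus, when $\alpha>1/2$, the constant step $c/\log^2n$ requires $O(n^3\log^2n)$ stimuli. Both exponents in Theorem 1 are optimal.

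**Theorem 2** *(a) There is an absolute constant $C$ such that the following holds. Let $n\ge20w$ and let $\mu$ be log-concave. Let $X^0\in J^n$ be ordered, with all its components on the same side of $G^{-1}(1/2)$. Then, for every sequence of steps,*

$$\mathbb P\big(\Delta(X^t)\le\tfrac18\big)\le\frac C{\sigma(w)^2}\Big(\frac wn\Big)^3\tau_t.$$

*(b) Let $\eta>0$, let $\mu$ be the standard exponential distribution and let $X_i^0=n$ for every $i$. There are $c,C>0$, depending only on $\sigma,\eta$, such that the following holds when $n\ge C$ and $\bar\varepsilon\le c/\log^2n$. With probability at least $1-C/n^2$, one has $\Delta(X^t)\ge1/9$ as long as $\tau_t\le n^{1+1/\alpha-\eta}$.*

The last result is a quantitative counterpart of the convergence theorem of [1].

**Theorem 3** *There is $C$, depending only on $\sigma$, such that for $n\ge C$ and every log-concave $\mu$, normalized as above, the equilibrium $x^*$ exists and is unique. If $X^0$ is admissible and $\bar\varepsilon\le n^{-C}$, then with probability at least $1-C/n^2$,*

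$$\max_i|X_i^t-x_i^*|\le n^C\Big(e^{-\tau_t/n^C}+\sqrt{\bar\varepsilon}\,\log\frac1{\bar\varepsilon}\Big)\qquad\text{whenever }n^4\le\tau_t\le1/\bar\varepsilon.$$

*Moreover $\Delta(x^*)\to0$ as $n\to\infty$, uniformly over log-concave distributions.*

The proof of Theorem 1 has three steps:

1. we dominate the algorithm, path by path, by one whose stimuli have an exponential tail;
2. we show that a strict supersolution of the ODE is also a barrier for the stochastic algorithm;
3. we build a travelling barrier which collects the units one at a time.

## 3 Comparison of stimuli distributions

The cooperativity of the ODE was observed by Sadeghi [15]. The next lemma is a pathwise version of it. It also compares two distributions ordered in the convex sense of van Zwet [16].

**Lemma 1** *Let $\Theta$ be convex and nondecreasing, and let $x,y$ be ordered, with $\Theta(x_i)\le y_i$ for all $i$. Then*

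$$\Theta\big(U_i^\varepsilon(x,\omega)\big)\le U_i^\varepsilon\big(y,\Theta(\omega)\big).$$

**Proof :** Put $k:=k(x,\omega)$, $\zeta:=\Theta(\omega)$ and $k':=k(y,\zeta)$. By convexity $\Theta(m_l(x))\le m_l(y)$, so $k'\le k$. By convexity again, it is enough to show that

$$\Theta(x_i)+\varepsilon\sigma(k-i)\big(\zeta-\Theta(x_i)\big)\le y_i+\varepsilon\sigma(k'-i)(\zeta-y_i).$$

If $\Theta(x_i)\le\zeta\le y_i$, then $\zeta$ separates the two sides. If $\zeta>y_i$, then $i\le k'\le k$, so $\sigma(k-i)\le\sigma(k'-i)$. If $\zeta<\Theta(x_i)$, then $k'\le k\le i$, so $\sigma(k-i)\ge\sigma(k'-i)$. The inequality follows in each case. $\diamond$

When $\Theta$ is the identity, the same proof applies to the finite components of ordered sequences indexed by $\mathbb Z$ with values in $[-\infty,+\infty]$.

**Lemma 2** *For every $\delta>0$ there is $K$ with the following property. Every log-concave $\mu$ is mapped by some convex increasing $\Theta$ onto a distribution on $(0,\infty)$ whose density $g=e^{-\varphi}$ satisfies*

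$$|\varphi'|\le K,\quad\varphi'\text{ is }K\text{-Lipschitz},\quad\varphi'=1\text{ on }[K,\infty),\quad|\varphi(y)-y|\le K.$$

*The function $\tilde G$ associated with $g$ satisfies $|\tilde G\circ\Theta-G|\le\delta$.*

**Proof :** Let $H(u):=I(u)/(1-u)$. By (2), $0\le(\log H)'\le1/(u(1-u))$. Fix a small $q>0$ and set $\chi:=(\log H)'\,\mathbf 1_{(q,1-q)}$. Since $I'/I$ is monotone, the supremum and the total variation of $\chi$ are $O(1/q)$.

Let $\tilde\chi\ge0$ be the largest $L$-Lipschitz minorant of $\chi$. At each point, $\chi-\tilde\chi$ is at most the oscillation of $\chi$ within distance $\|\chi\|_\infty/L$. Hence $\int(\chi-\tilde\chi)\le q$ for some $L=L(q)$. Define

$$\tilde H(u):=\exp\Big(-\int_u^1\tilde\chi\Big),\qquad\tilde I(u):=(1-u)\tilde H(u),\qquad\Theta(y):=\int_0^{F(y)}\frac{du}{\tilde I(u)}.$$

Then $\Theta'=(H/\tilde H)\circ F$ is nondecreasing. At the point of quantile $u$, the image density equals $\tilde I(u)$, and $\varphi'=\tilde H(u)\big(1-(1-u)\tilde\chi(u)\big)$. As $c(q)\le\tilde H\le1$, the four properties follow.

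Finally, multiply $\tilde I$ by a constant so that it agrees with $I$ at $q$. Then $e^{-q}I\le\tilde I\le I$ on $[q,1-q]$, and $\tilde I(u)\ge\min(u,1-u)$ elsewhere. So the normalized primitives of $I^{\alpha-1}$ and $\tilde I^{\alpha-1}$ differ by $O(q^{1/3})$. $\diamond$

## 4 An exponential estimate

In this section, sequences are indexed by $\mathbb Z$, and $V$ is defined by (1) with $f$ replaced by a function $g=e^{-\varphi}$ on $\mathbb R$ such that $|\varphi'|\le K$. The reference sequence $b$ is increasing. Its gaps $\gamma_l:=b_{l+1}-b_l$ satisfy $\gamma_l\le K$ and $1/K\le\gamma_{l+1}/\gamma_l\le K$.

The next lemma assumes no regularity of the gaps of $x$. Its error term is nevertheless cubic in the gaps of $b$, which is the order of the drift along a smooth profile.

**Lemma 3** *For every small enough $z_0>0$, there are $c,C>0$ with the following property. Let $x=b+z$ be ordered, where $0\le z_i\le z_0$ and $z_i=0$ outside $\{1,\dots,p\}$. If $\Lambda\ge1/z_0$ and $\varepsilon\Lambda^2\le c$, then*

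$$\sum_{i=1}^p\int\Big(e^{\Lambda(U_i^\varepsilon(x,\omega)-b_i)}-e^{\Lambda z_i}\Big)g(\omega)\,d\omega\le\varepsilon\sum_{i=1}^pe^{\Lambda z_i}\Big(\Lambda V_i(b+z_i)+Cg(b_i)\gamma_i^3\Big).$$

*The smallness of $z_0$ depends only on $K,\sigma$, and $c,C$ depend only on $K,\sigma,z_0$.*

**Proof :** Put

$$E_i:=e^{\Lambda z_i},\qquad d_l:=z_{l+1}-z_l,\qquad s_l:=\gamma_l+|d_l|,\qquad\bar\gamma_l:=\gamma_l+d_l/2.$$

Since $x$ is ordered, $d_l\ge-\gamma_l$, so $s_l/4\le\bar\gamma_l\le s_l$. On $N_l:=\{l-w,\dots,l+w+1\}$, let $M_l$ be the maximum of $E$ and $o_l$ the oscillation of $z$. Sums over $l$ are restricted to those $N_l$ which meet $\{1,\dots,p\}$.

*Step 1 (local circulations).* For $0\le k\le w$, define a flow on $\{l-k,\dots,l+k+1\}$ as follows. Let $c_i=1/2$ at the two extreme sites and $c_i=1$ at the others. A site $i\le l$ sends $c_i/2$ to each of $i+k$ and $i+k+1$. A site $i>l$ sends $c_i/2$ to each of $i-k$ and $i-k-1$. Then every site $i$ also receives $c_i$.

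Let $\rho^l_{ij}$ be the sum of these flows with weights $a_k$. It is balanced at each site, and its graph is connected on $N_l$ because $a_w>0$.

When $b+z_i$ is replaced by $x$, the $i$-th component is unchanged, and $r_{ik}$ increases by $\frac12(z_{i+k}+z_{i+k+1})-z_i$. The mean of the two values of $r_{ik}$ is $\bar\gamma_i+\dots+\bar\gamma_{i+k-1}+\frac12\bar\gamma_{i+k}$. The same holds symmetrically for $\ell_{ik}$. The mean value theorem in (1) thus gives

$$V_i(x)-V_i(b+z_i)=\sum_l\bar\gamma_l\,g(x_l)\sum_j\rho_{ij}^l\,e^{\theta_{ij}^l}(z_j-z_i),\qquad|\theta_{ij}^l|\le C(\gamma_l+o_l).$$

Rows with $i\notin\{1,\dots,p\}$ have $z_i=0$, so they are nonnegative and may be added. Hence

$$\Lambda\sum_{i=1}^pE_i\big(V_i(x)-V_i(b+z_i)\big)\le\sum_l\bar\gamma_l\,g(x_l)S_l,\tag4$$

where $S_l:=\sum_{i,j}\rho_{ij}^le^{\theta_{ij}^l}E_i\xi_{ij}$ and $\xi_{ij}:=\Lambda(z_j-z_i)$.

*Step 2 (dissipation).* We claim that

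$$S_l\le M_l(C\gamma_l^2-c\,o_l^2).\tag5$$

If $\gamma_l\ge z_0$, this follows from $E_i\xi_{ij}\le E_j$ and $o_l\le z_0$.

Otherwise the $\theta^l_{ij}$ are small. The balance of $\rho^l$ gives $\sum\rho_{ij}^lE_i(e^{\xi_{ij}}-1)=0$. For small $\theta$ and all real $\xi$,

$$e^\theta\xi-(e^\xi-1)\le C\theta^2-\tfrac12(e^\xi-1-\xi)\le C\theta^2-\tfrac12(e^{\xi/2}-1)^2.$$

By connectedness, and then because $o_l\le z_0$ and $\Lambda z_0\ge1$,

$$\sum_{i,j}\rho_{ij}^l\big(\sqrt{E_j}-\sqrt{E_i}\big)^2\ge cM_l(1-e^{-\Lambda o_l/2})^2\ge c'M_l\,o_l^2/z_0^2.$$

So $S_l\le M_l\big(C(\gamma_l+o_l)^2-c\,o_l^2/z_0^2\big)$, with constants independent of $z_0$. This proves (5) for small $z_0$.

Since $|d_l|\le o_l$, the right-hand side of (4) is at most

$$\sum_lg(b_l)M_l(C\gamma_l^3-c\,s_l^3).\tag6$$

*Step 3 (noise).* Unit $i$ moves only when $\omega$ lies in an interval of length at most $\sum_{l:\,i\in N_l}s_l$. It then moves by at most $\varepsilon$ times this length. We use $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. The second-order terms add up to at most $C\varepsilon^2\Lambda^2\sum_lg(b_l)M_ls_l^3$. When $\varepsilon\Lambda^2$ is small, they are absorbed by $\varepsilon$ times the negative part of (6). Finally, $M_l$ is at most the sum of the $E_i$ over $i\in N_l\cap\{1,\dots,p\}$. $\diamond$

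The second lemma is a one-sided form of the expansion used in [7, 13].

**Lemma 4** *Let $\kappa>0$. Assume that $\varphi'$ and $\log\gamma$ are $K$-Lipschitz functions. Let $B'=\gamma(B)$, and let $b_j=B(s+j)$ for some real $s$. Assume that*

$$(\log\gamma)'\le\alpha\varphi'-\kappa\quad\text{on }[b_{i-w-1},b_{i+w+1}].$$

*If $\gamma(b_i)$ and $z\ge0$ are smaller than a constant depending only on $K,\sigma,\kappa$, then*

$$V_i(b+z)\le-\tfrac14\kappa A\,g(b_i)\gamma(b_i)^3.$$

**Proof :** Write $\gamma$ for $\gamma(b_i)$. On the interval considered, $B''=O(\gamma^2)$ and $B''\le\gamma^2(\alpha\varphi'(b_i)-\kappa+C\gamma)$. Moreover

$$r_{ik}-\ell_{ik}\le\big((k+\tfrac12)^2+\tfrac14\big)\sup B'',\qquad r_{ik},\ \ell_{ik}=(k+\tfrac12)\gamma+O(\gamma^2).$$

The $k$-th integral in (1) equals

$$g(b_i+z)\Big(\tfrac12(r_{ik}^2-\ell_{ik}^2)-\tfrac13\varphi'(b_i+z)(r_{ik}^3+\ell_{ik}^3)+O(\gamma^4)\Big).$$

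By the definition of $\alpha$, the terms in $\varphi'(b_i)$ cancel in the sum over $k$. Therefore $V_i(b+z)\le Ag(b_i+z)\gamma^3(-\kappa+C\gamma+Cz)$. $\diamond$

## 5 The upper bound

By Lemmas 1 and 2, and by reflection, Theorem 1 reduces to a one-sided statement for the density $g$ of Lemma 2. Given $X_n^0\le n^2+C$, we have to show that, in the stated range of times,

$$\tilde G(X_i^t)\le\frac in+4\delta\quad\text{for all }i,\qquad\int_{X_n^t}^\infty g\ge n^{-3}.\tag7$$

We extend $\varphi$ affinely to the negative axis. Throughout the section $n$ is large.

### 5.1 A travelling barrier

Let $Z:=\int_0^\infty g^\alpha$. Choose $\kappa>0$ so small that $\int_0^\infty g^\alpha(y)(e^{\kappa y}-1)\,dy\le\delta Z$, and that $\alpha':=\alpha-\kappa$ satisfies

$$\alpha'>\tfrac13,\qquad1/\alpha'<1/\alpha+\eta,\qquad\alpha'>\tfrac12\ \text{ if }\alpha>\tfrac12.$$

Choose $\Gamma\ge8$ such that

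$$a_w\int_{-\Gamma}^\Gamma\xi e^{-\xi}d\xi\le-3,\qquad32\,e^{3-\Gamma/2}\le\sigma(1).\tag8$$

For small constants $\gamma_*$ and $\beta$, define the continuous function

$$\gamma(y):=\begin{cases}\dfrac Z{(1+\delta)n}\,e^{\alpha\varphi(y)-\kappa y}&\text{if }0\le y\le y_1,\\[2mm]\min\big(\gamma_*e^{\beta(y-y_1)},\ \Gamma\big)&\text{if }y\ge y_1,\end{cases}$$

and let $\gamma$ be constant on the negative axis. Continuity determines $y_1>K$, and $e^{\alpha'y_1}\asymp n$.

Let $B$ solve $B'=\gamma(B)$, with the origin chosen so that $B'$ reaches $\Gamma$ at $-2w-3$. Then $B(0)=y_1+O(1)$. Also $B(-n-w-1)\ge0$, since $\int_0^{y_1}dy/\gamma\ge(1+\delta)n\,\tilde G(y_1)$.

For $y=B(i-n)$ we have

$$n-i=\int_y^{B(0)}\frac{dy'}{\gamma(y')}\le(1+\delta)n\big(1-\tilde G(y)+\delta\big)+O(1),$$

whence $\tilde G(y)\le i/n+3\delta$. Consequently, for small $z_0$, (7) holds as soon as

$$X_i^t\le B(i-n)+z_0\quad\text{for all }i.\tag9$$

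The barrier will move at speed

$$v:=c_0\min\big(n^{-2},\ n^{-1/\alpha'}/\log n\big).$$

**Lemma 5** *The constants can be chosen so that the following holds. Let $0\le\theta\le n$ and $b_j=B(j-\theta)$. For $1\le i\le\theta$ and $0\le z\le z_0$,*

$$V_i(b+z)+2g(b_i+z)\mathbf 1_{\{i-\theta\ge-w-2\}}+2v\gamma(b_i)\le-c\,g(b_i)\gamma(b_i)^3.\tag{10}$$

**Proof :** We first omit the term containing $v$. If $\gamma(b_i)\le2\gamma_*$, the indicator vanishes and Lemma 4 applies, provided that $\gamma_*,z_0$ are small and $\beta\le\alpha'$.

Otherwise $g$ is exponential on the windows of unit $i$. If $B$ were affine with slope $\gamma\in[\gamma_*,\Gamma]$, we would have

$$\frac{V_i(b+z)}{g(b_i+z)}=\sum_ka_k\int_{-(k+1/2)\gamma}^{(k+1/2)\gamma}\xi e^{-\xi}d\xi\le-c.$$

On the relevant interval $B$ is within $O(\beta)$ of such a function, so this bound persists for small $\beta$. When the indicator equals $1$, the function $B$ is exactly affine there, with slope $\Gamma$, and the ratio is at most $-3$ by (8).

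Finally $g(y)\gamma(y)^2\asymp n^{-2}e^{(2\alpha'-1)y}$ on $[0,B(0)]$. Its minimum is of order $\min(n^{-2},n^{-1/\alpha'})$, so the term containing $v$ is absorbed when $c_0$ is small. $\diamond$

### 5.2 Proof of Theorem 1

Set $\theta_t:=\min(v\tau_t,n)$ and $b_i^t:=B(i-\theta_t)$. Unit $j$ *enters* at the first time $t_j$ at which $\theta_t\ge j$. Put $z_j^t:=(X_j^t-b_j^t)_+$ for $t>t_j$, and $z_j^t:=0$ for $t\le t_j$.

Let $R_1$ be the first time at which $\max_jz_j^t>z_0/2$. Let $R_2$ be the first $t_j$ at which $X_j^{t_j}>b_j^{t_j}$, and let $R:=\min(R_1,R_2)$. Then (9) holds when $t<R$ and $\tau_t\ge n/v$. Since $n/v\le T_n$, it remains to show that $R$ is unlikely to occur while $\tau_t\le n^5/\bar\varepsilon$.

*Step 1 (units which have entered).* Let $\Lambda$ be a small fixed multiple of $\bar\varepsilon^{-1/2}$, and let $\Psi_t:=\sum_{i=1}^ne^{\Lambda z_i^t}$. Fix $t<R$ and write $\varepsilon=\varepsilon_{t+1}$, $p=\lfloor\theta_t\rfloor$, $b=b^{t+1}$. Put $z_i:=(X_i^t-b_i)_+$ for $1\le i\le p$, and $z_i:=0$ otherwise. Then $z_i\le z_0$, the sequence $x:=b+z$ is ordered, and

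$$e^{\Lambda z_i}-e^{\Lambda z_i^t}\le2\Lambda\varepsilon v\,\gamma(b_i)e^{\Lambda z_i}.$$

Let $x'$ be obtained from $x$ by replacing the components of index larger than $p$ by $+\infty$. By Lemma 1, $X_i^{t+1}\le U_i^\varepsilon(x',\omega^{t+1})$ for $1\le i\le p$. The windows of these units lie in $[0,\infty)$.

The updates of $x'_i$ and $x_i$ differ only when $i\ge p-w$ and $\omega>m_p(x)$. In that case both move upwards. The resulting extra term is at most

$$e^{\Lambda z_i}\int_{x_i}^\infty\big(e^{\Lambda\varepsilon(\omega-x_i)}-1\big)g(\omega)\,d\omega\le2\Lambda\varepsilon\,g(x_i)e^{\Lambda z_i}.$$

Taking positive parts after the update costs at most $C\Lambda\varepsilon$ per unit, because $x_i\ge b_i$ and its downward jumps are $O(\varepsilon)$.

As $\Lambda$ is large, Lemma 3 and (10) now give, on $\{t<R\}$,

$$\mathbb E(\Psi_{t+1}\mid\mathcal F_t)\le\Psi_t+Cn\Lambda\varepsilon_{t+1},\tag{11}$$

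where $(\mathcal F_t)$ is the filtration of the stimuli. By optional stopping, the probability that $R=R_1$ within our time range is at most

$$Cn^6\Lambda\,\bar\varepsilon^{-1}e^{-\Lambda z_0/2}.$$

This is at most $n^{-2}$ when $\bar\varepsilon\le c/\log^2n$ with $c$ small.

*Step 2 (the entering unit).* We have $n/v\le n^4$ and $X_n^t\le X_n^0+\sum_{s\le t}\varepsilon_s\omega^s$. So, outside an event of probability $O(n^{-4})$, all weights remain below $n^8$ up to time $t_n$.

Fix $j$, and set

$$a:=B(0)-\Gamma/2+1,\qquad a':=B(0)-2,\qquad\nu:=\lceil6\log n\rceil,\qquad Y_t:=(X_j^t-a')_+^\nu.$$

Consider the times $t<R$ at which $j-\frac12\le\theta_t<j$. At these times $X_{j-1}^t\le a$.

If $Y_t>0$, a stimulus in $(a,a+1]$ has winner $j-1$ or $j$. It has probability at least $g(a)/2$, and it multiplies $Y_t$ by at most $(1-\varepsilon\sigma(1))^\nu\le1-\nu\varepsilon\sigma(1)/2$.

Any stimulus increases $(X_j-a')_+$ by at most $\varepsilon(\omega-a')_+$. It therefore increases $Y_t$ by at most $\max(Y_t,2^{-\nu})\big(e^{2\nu\varepsilon(\omega-a')_+}-1\big)$. The mean of this quantity is at most $4\nu\varepsilon\,g(a')(Y_t+2^{-\nu})$. By (8),

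$$\mathbb E(Y_{t+1}\mid\mathcal F_t)\le Y_t-\tfrac18\sigma(1)\,\nu\,\varepsilon_{t+1}\,g(a)\,(Y_t-2^{-\nu}).$$

The steps of this period add up to at least $1/(3v)$. Failure at $t_j$ implies $Y_{t_j}\ge1$. Hence, apart from the event already excluded, the probability that $R=R_2=t_j$ is at most

$$2^{-\nu}+n^{8\nu}\exp\Big(-\frac{\sigma(1)\,\nu\,g(a)}{24v}\Big).$$

As $g(a)\asymp n^{-1/\alpha'}$, this is $O(n^{-4})$ when $c_0$ is small. Summing over $j$ proves (7).

For step neighborhoods we can take $\alpha'\ge0.55$, with $\kappa$ independent of $w$. For large $n$, the only restriction on $v$ then comes from the region where Lemma 4 is used. It reads $v\le\frac1{16}\kappa A\inf g\gamma^2$. Since $A\ge w^3$, one may take $v=c_\delta w^3/n^2$. $\diamond$

## 6 The lower bounds

### 6.1 Proof of Theorem 2(a)

Here the steps need not be small, so Lemma 3 is replaced by an exact computation. All constants in this subsection are absolute.

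Let $y_*:=G^{-1}(1/2)$. We treat the case $X_n^0\le y_*$, the other being symmetric. The map

$$\Theta(y):=\Big(\log\frac{1-F(y_*)}{1-F(y)}\Big)_+$$

is convex and nondecreasing. By Lemma 1, $\Theta(X^t)\le Y^t$, where $Y$ is the algorithm started at $0$ and driven by $\Theta(\omega^t)$. These stimuli are a mixture of an atom at $0$, which only moves the weights downwards, and a standard exponential distribution.

Let

$$\theta_j:=(n-w-1-j)_+^3\quad(j\in\mathbb Z),\qquad\Psi:=\sum_{j=1}^n\theta_j(e^{Y_j/2}-1).$$

Extend $Y$ by $0$ for $j\le0$ and by $Y_n$ for $j>n$. Put $y_j:=e^{-Y_j/2}$ and $\bar y_l:=\sqrt{y_ly_{l+1}}$. With the midpoints of this extended sequence,

$$D_j^k:=\int_{m_{j-k-1}}^{m_{j+k}}(e^{\omega/2}-e^{Y_j/2})e^{-\omega}d\omega=\frac{(\bar y_{j+k}-y_j)^2-(\bar y_{j-k-1}-y_j)^2}{y_j}.$$

By convexity of the exponential, an exponential stimulus increases $\Psi$ on average by at most $\varepsilon\sum_ka_k\sum_{j\in\mathbb Z}\theta_jD_j^k$. Indeed, the extension to the left only removes negative contributions and adds positive ones, and the extension to the right affects only units with $\theta_j=0$.

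Put $e_l:=\frac12(y_l-y_{l+1})^2$ and $d_l:=(\sqrt{y_l}-\sqrt{y_{l+1}})^2$. For every $y$,

$$(\bar y_l-y)^2=\tfrac12(y_l-y)^2+\tfrac12(y_{l+1}-y)^2-e_l+yd_l.$$

For $i\le j$, let $P_{ij}:=\frac12(y_i-y_j)^2(1/y_j-1/y_i)\ge0$. Summation by parts gives

$$\begin{aligned}\sum_j\theta_jD_j^k={}&\sum_{j-i\in\{k,k+1\}}\Big((\theta_i-\theta_j)\frac{(y_i-y_j)^2}{2y_i}-\theta_jP_{ij}\Big)\\&+\sum_le_l\Big(\frac{\theta_{l+k+1}}{y_{l+k+1}}-\frac{\theta_{l-k}}{y_{l-k}}\Big)+\sum_ld_l(\theta_{l-k}-\theta_{l+k+1}).\end{aligned}$$

The sum containing $e_l$ is at most $\sum_{j-i=k+1}\theta_jP_{ij}$. This is immediate for $k=0$. For $k\ge1$, bound its $l$-th term by

$$e_l\,\theta_{l+k+1}\Big(\frac1{y_{l+k+1}}-\frac1{y_l}\Big)+e_l\,\theta_{l+1}\Big(\frac1{y_{l+1}}-\frac1{y_{l-k}}\Big),$$

and use $e_i+e_{j-1}\le\frac12(y_i-y_j)^2$ for $j-i\ge2$.

So the negative terms with $j-i=k$ survive, and we keep those with $k=w$. Let $q_i:=1-y_{i+w}/y_i\in[0,1]$. Then $P_{i,i+w}\ge y_iq_i^3/2$ and $d_i\le y_iq_i^2$. For $0\le j-i\le w$ one has $(y_i-y_j)^2/y_i\le y_iq_i^2$. For $j-i=w+1$ this quantity is at most $2y_iq_i^2+2y_{i+1}q_{i+1}^2$. Therefore

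$$\sum_ka_k\sum_j\theta_jD_j^k\le\sum_iy_i\Big(C(\theta_{i-w}-\theta_{i+w+1})q_i^2-\tfrac12a_w\theta_{i+w}q_i^3\Big).$$

With $s:=\theta_{i+w}^{1/3}$, the bracket is at most

$$Cw(s+w)^2q_i^2-\tfrac12a_ws^3q_i^3\le Cw^3/a_w^2.$$

At most $n+w$ of the $q_i$ are nonzero, and $y_i\le1$. Thus $\mathbb E\Psi_t\le Cnw^3\tau_t/a_w^2$.

If $\Delta(X^t)\le1/8$, then $G(X_j^t)\ge9/16$ for $j\ge3n/4$. By (3), $Y_j^t\ge c$ for these $j$, and so $\Psi_t\ge cn^4$. Markov's inequality concludes the proof, since $a_w=\sigma(w)$. $\diamond$

### 6.2 Proof of Theorem 2(b)

After reflection, the density is $g(y)=e^y$ restricted to $y\le0$, and all units start at $-n$. Choose $\alpha''\in(\alpha,1)$ with $1/\alpha''>1/\alpha-\eta$. For a small constant $\gamma_*$, set

$$\gamma(y):=\min\big(\gamma_*,\ 6e^{-\alpha''y}/n\big).$$

Let $y_1$ be the point where the two expressions agree, so that $g(y_1)\asymp n^{-1/\alpha''}$. Let $B'=\gamma(B)$ with $B(0)=y_1$. As long as $v\tau_t\le n/8$, we use the rising barrier

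$$b_i^t:=B(i-n/4+v\tau_t),\qquad v:=C_0n^{-1/\alpha''}.$$

Initially it lies above $-n$. It is positive for $i\ge3n/4$, because $\int_{y_1}^0dy/\gamma<n/2$. It is bounded above by a constant for $i\le n+w+1$.

Compute $V$ with $g(y)=e^y$ on the whole line. If $b_{i-w-1}\ge y_1$, Lemma 4 applies with $\kappa=\alpha''-\alpha$. Otherwise $\gamma(b_i)\ge c$, and both $g(b_i)$ and $|V_i(b+z)|$ are $O(n^{-1/\alpha''})$. Hence, for large $C_0$ and all $0\le z\le z_0$,

$$V_i(b+z)-\tfrac12v\gamma(b_i)\le-c\,g(b_i)\gamma(b_i)^3.\tag{12}$$

We now repeat Step 1 of Section 5.2, with $p=n$ and $z_i^t=(X_i^t-b_i^t)_+$. There are three differences.

- The components of index larger than $n$ never affect the winner.
- Lemma 3 also integrates over $\omega>0$. This adds nonnegative terms for the units with $b_i\le0$. The other units keep $z_i=0$, and their terms are $O(\Lambda\varepsilon)$.
- We raise the barrier after the random update. All increments are $O(\varepsilon)$, so this lowers the $i$-th exponential by at least $\frac12\Lambda\varepsilon v\gamma(b_i)e^{\Lambda z_i}$, before positive parts are taken.

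Thus (12) gives (11). With probability at least $1-n^{-2}$, we have $X_i^t\le b_i^t+z_0$ for all $i$, as long as $\tau_t\le n/(8v)$. In particular $X^t_{\lfloor n/8\rfloor}\le y_1+z_0$, a point at which $G=O(1/n)$. Since $n/(8v)\ge n^{1+1/\alpha-\eta}$ for large $n$, the result follows. $\diamond$

## 7 Convergence to the equilibrium point

We prove Theorem 3. Constants now depend only on $\sigma$, and we write $f=e^{-\varphi}$.

### 7.1 Location of the equilibria

Let $\Theta:=-\log(1-F)$, which maps $\mu$ to the standard exponential distribution. For that distribution, the vector $(3i+s)_i$ has negative drift in every component when $s\ge0$. Indeed, each window extends at least $3/2$ to the left, and $\int_{-\ell}^\infty\xi e^{-\xi}d\xi<0$ for $\ell>1$.

Now $x+V(x)=\mathbb E\,U^1(x,\omega)$ is ordered. Lemma 1 and Jensen's inequality show that

$$\Theta(x_i)\le3i+s\ \text{ for all }i\quad\Longrightarrow\quad\Theta\big(x_i+V_i(x)\big)<3i+s\ \text{ for all }i.$$

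The constraints with $s=0$ and their reflections define a nonempty compact convex set of ordered vectors. This set is stable under $x\mapsto x+V(x)$, so it contains an equilibrium by Brouwer's Theorem. Taking the least possible $s$ shows that it contains every equilibrium. In particular, all equilibria are admissible.

Let $x^*$ be any equilibrium. As $V$ is locally Lipschitz, the algorithm started at $x^*$ converges in probability to the constant $x^*$ on bounded ranges of $\tau_t$ when $\bar\varepsilon\to0$. Theorem 1 therefore shows that $\Delta(x^*)\to0$ uniformly, and that every $x_i^*$ lies in

$$J_n:=\{y:\ n^{-3}\le F(y)\le1-n^{-3}\}.$$

By (2), $J_n$ has length $O(\log n)$. Within distance $n^{-4}$ of it, $f\ge n^{-C}$ and $|\varphi'|\le n^C$.

**Lemma 6** *At an equilibrium $x$, one has $\ell_{iw}\ge n^{-C}$ and $r_{iw}\ge n^{-C}$ for every $i$.*

**Proof :** For $w<p<n-w$, set

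$$\Phi_p:=\sum_ka_k\Big(\frac12\sum_{\substack{i\le p<j\\j-i\in\{k,k+1\}}}(x_j-x_i)^2-\frac14\sum_{|l-p|\le k}(x_{l+1}-x_l)^2\Big).$$

Then

$$\Phi_p\asymp(x_{p+w+1}-x_{p-w})^2,\qquad\Phi_i-\Phi_{i-1}=\sum_ka_k(r_{ik}^2-\ell_{ik}^2).$$

As $\Delta(x)$ is small, some $p$ satisfies $\Phi_p\ge c/n^2$ and $1/4\le F(x_{p-w})\le F(x_{p+w+1})\le3/4$.

Let $p<i<n-w$ and $L_i:=\ell_{iw}+r_{iw}$. By (2), $\varphi'\ge-8$ on the windows of unit $i$. So $V_i(x)=0$ implies

$$\sum_ka_k\int_{-\ell_{ik}}^{r_{ik}}\xi e^{8\xi}d\xi\ge0.$$

This gives $r_{iw}\ge c\min(\ell_{iw},1)$, hence $\Phi_i\ge c\min(L_i^2,1)$. If $L_i\le1$, it also gives

$$\Phi_{i-1}\le\Phi_i+CL_i^3\le(1+CL_i)\Phi_i.$$

Since $\sum L_i=O(\log n)$, we obtain $\Phi_i\ge n^{-C}$. The same holds to the left of $p$.

So the largest window of each unit either has finite length at least $n^{-C}$, or contains a tail of mass at least $n^{-3}$. In both cases, (1) with $\xi$ replaced by $|\xi|$ is at least $n^{-C}$. At equilibrium, positive and negative $\xi$ contribute equally. As $f\le2$, the lemma follows. $\diamond$

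### 7.2 The gradient at an equilibrium

Extend $V$ to unordered vectors by replacing $\ell_{ik}$ and $r_{ik}$ with their positive parts in (1). Then $V_i$ is nondecreasing in $x_j$ for $j\ne i$, and $\nabla V$ is $n^C$-Lipschitz within distance $n^{-4}$ of $x^*$. The next lemma quantifies the diagonal dominance found in [1, 10].

**Lemma 7** *There is $u\in[0,n^C]^n$ such that $\nabla V(x^*)u=(-1,\dots,-1)$.*

**Proof :** Write $x=x^*$. Differentiating (1) gives $(\nabla V(x)\psi)_i=(Q\psi)_i-\kappa_i\psi_i$, where

$$\begin{aligned}(Q\psi)_i={}&\sum_ka_k\,r_{ik}f(x_i+r_{ik})\Big(\frac{\psi_{i+k}+\psi_{i+k+1}}2-\psi_i\Big)\\&+\sum_ka_k\,\ell_{ik}f(x_i-\ell_{ik})\Big(\frac{\psi_{i-k}+\psi_{i-k-1}}2-\psi_i\Big),\\\kappa_i={}&-\sum_ka_k\int_{x_i-\ell_{ik}}^{x_i+r_{ik}}(\omega-x_i)\big(df(\omega)+\lambda f(\omega)\,d\omega\big).\end{aligned}$$

Terms of $Q$ with an infinite endpoint are omitted, and the measure $df$ includes the jumps of $f$ at the ends of $J$. The number $\lambda$ is arbitrary, because $V_i(x)=0$. We take $\lambda\in\partial\varphi(x_i)$, so that every part of every window contributes nonnegatively to $\kappa_i$.

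Thus $\nabla V(x)$ generates a Markov chain on the units, killed at rate $\kappa_i$, with total rates at most $1$. It suffices to bound its mean lifetime $u$ by $n^C$.

*Step 1 (a site with killing).* We find $j$ with $\kappa_j\ge n^{-C}$, such that $\varphi'\ge-1$ on $(x_{j+1},\infty)\cap J$ and $\varphi'\le1$ on $(-\infty,x_{j-1})\cap J$.

If $\varphi'(x_n+)\le1$, take $j=n$. By (2), $\int_{x_n}^\infty(1-F)\le\frac12(1-F(x_n))$. Hence

$$\kappa_n\ge1-F(x_n)-\lambda\int_{x_n}^\infty(1-F)\ge\tfrac12n^{-3}.$$

If $\varphi'(x_1-)\ge-1$, take $j=1$ in the same way.

Otherwise, the truncation of $\varphi'$ to $[-1,1]$ increases by $2$ on $[x_1,x_n]$. So it increases by at least $2/n$ on one of the closed intervals $[m_{j-1},m_j]\cap[x_1,x_n]$, jumps at the endpoints included. On one side of this interval, $|\varphi'-\lambda|\ge1/n$. When $m_{j+w}$ is finite, $m_{j+w}-m_j\ge r_{jw}/2$, because $w\ge1$. The same holds on the left. By Lemma 6, the largest window of $j$ extends at least $n^{-C}$ beyond the interval on both sides. Hence $\kappa_j\ge n^{-C}$.

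*Step 2 (reaching this site).* Let $\psi_i:=e^{-|x_i-x_j|}\in[n^{-C},1]$, and let $i\ge j+w+2$. Then $df\le f\,d\omega$ on the windows of $i$. Convexity, integration by parts and $V_i(x)=0$ give

$$\frac{(Q\psi)_i}{\psi_i}\ge\sum_ka_k\Big[\xi(e^{-\xi}-1)f(x_i+\xi)\Big]_{-\ell_{ik}}^{r_{ik}}\ge\sum_ka_k\int_{-\ell_{ik}}^{r_{ik}}(e^{-\xi}-1+\xi)f(x_i+\xi)\,d\xi.$$

By Lemma 6 this is at least $n^{-C}$. The case $i\le j-w-2$ is symmetric. By Dynkin's formula, the chain is killed or comes within distance $w+1$ of $j$ in mean time at most $n^C$.

If $i+w+1\le n$, the jumps from $i$ to $i+w$ and to $i+w+1$ have rates at least $n^{-C}$, and symmetrically on the left. As in [1, Proposition 2], two such jumps lead from any unit to an adjacent one. Hence, from within distance $w+1$ of $j$, the chain is killed within unit time with probability at least $n^{-C}$. The Markov property completes the proof. $\diamond$

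### 7.3 Proof of Theorem 3

By Lemma 7, there is $C_1$ such that $V_i(x^*+su)\le-s/2$ for $0\le s\le n^{-C_1}$. By log-concavity, $V_i(x+y)/f(x_i+y)$ is nonincreasing in the scalar $y$. Therefore

$$V_i(x^*+su+y)\le-\tfrac12sn^{-3}\qquad\text{if }y\ge0\text{ and }x_i^*+su_i+y\in J_n.\tag{13}$$

By Theorem 1 with $\eta$ small, all weights lie in $J_n$ for $n^4\le\tau_t\le1/\bar\varepsilon$, outside an event of probability $O(n^{-2})$. We start at the first time $t_0$ in this range, and we stop if a weight leaves $J_n$. For a large constant $C_2$, set

$$s_t:=\max\Big(n^{-C_1}e^{-(\tau_t-\tau_{t_0})/n^{C_2}},\ n^{C_2}\sqrt{\bar\varepsilon}\Big),\qquad b^t:=x^*+s_t(u+n^{C_1+1}).$$

Let $\Lambda:=\bar\varepsilon^{-1/2}$, $z:=X^t-b^t$ and $\Psi_t:=\sum_ie^{\Lambda z_i}$. Then $\Psi_{t_0}\le n$.

If $z_i\ge0$, cooperativity and (13) give

$$V_i(X^t)\le-\tfrac12s_tn^{-3}+n^C\sum_j(z_j-z_i)_+.$$

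Moreover $\Lambda e^{\Lambda z_i}(z_j-z_i)_+\le e^{\Lambda z_j}$. For large $C_2$, the barrier descends at speed at most $s_tn^{-3}/8$. By (2), $\mu(|\omega|>y)\le e^{-2y}$, so the second-order terms in the increment of $\Psi$ are at most $n^C\Lambda^2\varepsilon_{t+1}^2\Psi_t$. The units with $z_i<0$ contribute at most $n^C\Lambda\varepsilon_{t+1}$. Altogether, with $C$ independent of $C_2$,

$$\mathbb E(\Psi_{t+1}-\Psi_t\mid\mathcal F_t)\le\varepsilon_{t+1}\Big(\big(n^C-\tfrac14\Lambda s_tn^{-3}\big)\Psi_t+n^C\Lambda\Big)\le n^C\Lambda\varepsilon_{t+1},$$

because $\Lambda s_t\ge n^{C_2}$.

By optional stopping, $\Psi_t\le n^C\bar\varepsilon^{-3/2}$ throughout the time range, with probability at least $1-n^{-2}$. Hence $X_i^t\le b_i^t+C\sqrt{\bar\varepsilon}\log(1/\bar\varepsilon)$. Reflection gives the lower bound.

Finally, start the algorithm at another equilibrium, let $\bar\varepsilon\to0$, and then let $\tau_t\to\infty$. The estimate just proved shows that this equilibrium equals $x^*$. $\diamond$

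**Remark :** Lemma 7 is false without neighbors. Take $\sigma=\mathbf 1_{\{0\}}$, a Laplace distribution and $n$ even. At the symmetric equilibrium, $\varphi$ is affine on every cell. Then all the $\kappa_i$ vanish and $\nabla V(x^*)$ is singular.

## 8 Conclusion

After self-organization, log-concavity controls the speed of the Kohonen algorithm as well as its limit. For a step neighborhood of radius $w$ and large $n$, the sum of the steps needed from the worst admissible state is of order $(n/w)^3$, for every log-concave distribution. With two neighbors of strength $\sigma(1)$ and small steps, the worst-case exponent is $3$ when $\sigma(1)\ge1/10$, and it increases towards $4$ as $\sigma(1)\to0$.

A factor $\log^2n$ separates our upper and lower bounds on the number of stimuli, and the exponent in Theorem 3 has not been optimized. Our arguments rely on the order of the weights. They do not bound the duration of the self-organization phase, and they do not apply to multidimensional stimuli.

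## References

[1] M. Benaïm, J.C. Fort, G. Pagès, Convergence of the one-dimensional Kohonen algorithm, *Advances in Applied Probability*, **30**, 1998, pp. 850–869.

[2] S. Bobkov, Extremal properties of half-spaces for log-concave distributions, *Annals of Probability*, **24**, 1996, pp. 35–48.

[3] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stochastic Processes and their Applications*, **47**, 1993, pp. 249–274.

[4] M. Cottrell, J.C. Fort, Étude d'un processus d'auto-organisation, *Annales de l'Institut Henri Poincaré (B)*, **23**, 1987, pp. 1–20.

[5] M. Cottrell, J.C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, **21**, 1998, pp. 119–138.

[6] S. Dasgupta, G. Mahajan, G. So, Convergence of online $k$-means, arXiv:2202.10640, 2022.

[7] D.R. Dersch, P. Tavan, Asymptotic level density in topological feature maps, *IEEE Transactions on Neural Networks*, **6**, 1995, pp. 230–236.

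[8] Q. Du, M. Emelianenko, L. Ju, Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations, *SIAM Journal on Numerical Analysis*, **44**, 2006, pp. 102–119.

[9] E. Erwin, K. Obermayer, K. Schulten, Self-organizing maps: stationary states, metastability and convergence rate, *Biological Cybernetics*, **67**, 1992, pp. 35–45.

[10] J.C. Fort, G. Pagès, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, *Annals of Applied Probability*, **5**, 1995, pp. 1177–1216.

[11] J.C. Kieffer, Exponential rate of convergence for Lloyd's method I, *IEEE Transactions on Information Theory*, **28**, 1982, pp. 205–210.

[12] T. Kohonen, Analysis of a simple self-organizing process, *Biological Cybernetics*, **44**, 1982, pp. 135–140.

[13] H. Ritter, Asymptotic level density for a class of vector quantization processes, *IEEE Transactions on Neural Networks*, **2**, 1991, pp. 173–175.

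[14] H. Ritter, K. Schulten, Convergence properties of Kohonen's topology conserving maps: fluctuations, stability and dimension selection, *Biological Cybernetics*, **60**, 1988, pp. 59–71.

[15] A. Sadeghi, Asymptotic behaviour of self-organizing maps with non-uniform stimuli distribution, *Annals of Applied Probability*, **8**, 1998, pp. 281–299.

[16] W.R. van Zwet, *Convex Transformations of Random Variables*, Mathematical Centre Tracts 7, Amsterdam, 1964.
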